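\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmicx,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\Test}{\textsc{Test}}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}
\title{A $2$-Approximation Algorithm for Data-Distributed Metric $k$-Center with Local Memory Below $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In data-distributed $k$-center, $n$ points of a metric space are spread over machines with memory $m$, and $k$ of them must be chosen as centers so that the largest distance from a point to its nearest center is as small as possible. The known constant-round algorithms for arbitrary metrics collect a whole solution on one machine, so they need $m\geq k$.

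We give a randomized massively parallel (MPC) algorithm with approximation ratio exactly $2$ that only needs room for the clusters near one point. For any constants $\eps,\alpha>0$, it takes $O(1)$ rounds if $m$ is at least $n^\eps$ times the largest number of optimal clusters within $\alpha\log n$ optimal radii of a point. With $m=n^\eps$, a variant takes $O(\log\lambda+\log\log n)$ rounds for every metric and every $k$, where $\lambda$ bounds the number of optimal clusters within $12$ optimal radii of a point. We also show that the randomization cannot be removed.
\end{abstract}

\section{Introduction}
The massively parallel computation model (MPC)~\cite{bks} describes a data center in which each machine sees a small part of the input and communication happens in rounds. For metric $k$-center, the ratio $2$ is attained sequentially~\cite{gonzalez,hs}, and a smaller ratio is $\mathbf{NP}$-hard~\cite{hn}. We ask how little memory per machine is enough to keep this ratio in a constant number of rounds. Below, $n$ is the number of points, $m$ is the local memory, and $L=n/m$ machines hold the input.

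For arbitrary metrics, Ene, Im and Moseley~\cite{eim} gave a constant ratio with memory $\mathrm{poly}(k)n^\eps$. Malkomes et al.~\cite{malkomes} gave the ratio $4$ in two rounds with memory $O(\sqrt{nk})$. Im and Moseley~\cite{im} used sampling to reach the ratio $2$ when the optimal radius is known, and Haqi and Zarrabi-Zadeh~\cite{hz} gave the ratio $2+\eps$ with memory $\tilde O(n/L+kL)$. Aghamolaei and Ghodsi~\cite{ag} stated a deterministic constant-round $2$-approximation under the condition $k^2L=O(m)$, that is, $m=\Omega(k\sqrt n)$. Each of these algorithms stores $k$ centers on one machine.

Algorithms with $m<k$ have been designed for geometric inputs~\cite{bateni21,coy,cggj}. In low-dimensional Euclidean space, Czumaj et al.~\cite{cggj} obtain the ratio $2+\eps$ in $O(1)$ rounds. Bhore et al.~\cite{bhore} treat other clustering problems in doubling metrics. For an arbitrary metric, one can write down a disk graph, possibly of quadratic size, and find a maximal independent set in $\tilde O(\sqrt{\log n})$ rounds for each candidate radius~\cite{gu}. The work closest to ours in technique is that of Hegeman, Pemmaraju and Sardeshmukh~\cite{hps}. They find a maximal independent set of a disk graph of a doubling metric in $O(1)$ rounds of the congested clique, where the memory is linear in $n$.

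Our algorithm never assembles the solution in one place. It samples uncovered points and removes those covered by the new centers, as in~\cite{eim,kmvv,im}. The main observation is that this thins out every ball at once, to a size that depends only on the number of optimal clusters near that ball. A wide neighborhood in the sample then fits on a machine, which can simulate many iterations of Luby's algorithm~\cite{luby}. We form the neighborhoods with the random shifts of Miller, Peng and Xu~\cite{mpx} or by graph exponentiation~\cite{lw}, and we find the radius by Megiddo's parametric search~\cite{megiddo}.

\Cref{sec:contrib} compares the results with earlier ones, and \Cref{sec:pre} fixes the definitions. The algorithm is in \Cref{sec:alg} and the lower bound is in \Cref{sec:det}.

\subsection{Contributions}\label{sec:contrib}
Let $r^*$ be the optimal radius, and let $\kappa(R)$ be the largest number of input points whose pairwise distances all lie in $(2r^*,Rr^*]$. This number is never more than $k$, and it can be $1$ while $k=\Theta(n)$. Our main result, \Cref{thm:main}, replaces the memory requirement $k\sqrt n$ of~\cite{ag} by $n^\eps\kappa(\alpha\log n)$, for any constants $\eps,\alpha>0$. The ratio stays $2$ and the number of rounds stays constant. \Cref{table:results} lists the bounds.

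\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Ratio & Rounds & Local memory\\
\hline\hline
\cite{malkomes} & $4$ & $2$ & $\sqrt{nk}$\\
\cite{hz} & $2+\eps$ & $O(1)$ & $\tilde O(n/L+kL)$\\
\cite{ag} (see \Cref{sec:det}) & $2$ & $O(1)$ & $k\sqrt n$\\
\hline
\Cref{thm:main}(a) & $2$ & $O(1)$ & $n^\eps\kappa(\alpha\log n)$\\
\Cref{thm:main}(b) & $2$ & $O(\log\kappa(12)+\log\log n)$ & $n^\eps$\\
\hline
\end{tabular}
\caption{MPC algorithms for $k$-center in arbitrary metrics. Here $\eps$ and $\alpha$ are any positive constants.}
\label{table:results}
\end{table}

The parameter $\kappa$ concerns one scale and bounds no dimension. For example, memory $n^{\eps}$ and $O(1)$ rounds suffice for every $k$ when the clusters are arranged like the vertices of a bounded-degree expander, although the doubling dimension can then be $\Omega(\log k)$. On inputs with $\kappa(\alpha\log n)=k$, our constant-round bound still needs memory $kn^\eps$.

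The total memory is $O(n+n^{1+\eps}k/m)$, which is linear throughout the range of~\cite{ag}. For comparison, approximating $r^*$ in a general metric takes $\Omega(nk)$ distance evaluations~\cite{bateni23}, and so takes total memory $\Omega(nk/m)$ in constant rounds.

We do not keep two features of the statement in~\cite{ag}: its communication bound $O(k^2L)$ and its determinism. \Cref{thm:det} shows that the deterministic guarantee stated there cannot hold for arbitrary metrics. None of our proofs relies on~\cite{ag}.

Throughout, $1\le k<n$ and $n^\eps\le m\le n$. The constant $\eps\in(0,1)$ is fixed, hidden constants may depend on it, and $n$ is sufficiently large.

\subsection{Preliminaries}\label{sec:pre}
We recall the problem, its relation to disk graphs, Luby's algorithm, and the model.

\subsubsection{Metric $k$-Center}
The input is a set $S$ of $n$ distinct points with a metric $d$. The cost of $C\subseteq S$ is $\max_{x\in S}d(x,C)$, where $d(x,\emptyset)=\infty$. The optimal radius $r^*>0$ is the least cost of a set of at most $k$ points. We fix an optimal solution and split $S$ into its clusters, each of diameter at most $2r^*$. We write $B(x,r)=\{y\in S: d(x,y)\le r\}$.

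\subsubsection{Disk Graph}
For $P\subseteq S$, the disk graph $H(\rho,P)$ joins two points of $P$ when their distance is at most $\rho$. A maximal independent set (MIS) of $H(\rho,S)$ has cost at most $\rho$. If $\rho\ge2r^*$, an independent set has at most one point in each optimal cluster, and hence at most $k$ points~\cite{hs}.

\subsubsection{Luby's Algorithm}
In one iteration of Luby's algorithm~\cite{luby}, every undecided vertex draws a uniformly random priority. A vertex whose priority is smaller than those of all its undecided neighbors joins the independent set, and it and its neighbors become decided. Each iteration at least halves, in expectation, the number of edges between undecided vertices~\cite{metivier}. So, on at most $n$ vertices,
\[
T=\lceil6\log_2n\rceil+1
\]
iterations give an MIS with probability at least $1-n^{-4}$. The state of a vertex after $q$ iterations depends only on the subgraph, initial states and priorities within $2q$ hops of it.

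\subsubsection{Massively Parallel Computation (MPC)}
Each machine stores, sends and receives $O(m)$ words per round and computes for polynomial time. A point or a real number takes $O(1)$ words. A machine can evaluate $d(x,y)$ when it holds both points, and it has no other access to the metric. Sorting and prefix sums on polynomially many records take $O(1)$ rounds and linear total memory~\cite{gsz}. With them one can group records by key, aggregate each group, copy a record to everyone who requests it, and pack small tasks onto machines. We use these operations without further comment.

\section{An MPC Algorithm for $k$-Center}\label{sec:alg}
We first find a short list of guesses for the scale of $r^*$. We then give a test that succeeds for every radius that is at least $2r^*$ and not much larger. Finally, we use the test to reach a radius of at most $2r^*$. The parameters are
\[
\gamma=\eps/10,\qquad z=\lceil n^\gamma\rceil,\qquad h=\lceil1/\gamma\rceil,\qquad b(g)=2z(g+6)\ln(n+1),
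\]
so that $z^h\ge n$.

\begin{definition}[Local Packing Number]
For $R>0$, $\kappa(R)$ is the largest size of a set $Q\subseteq S$ with $2r^*<d(x,y)\le Rr^*$ for all distinct $x,y\in Q$.
\end{definition}
The points of $Q$ lie in different optimal clusters. Hence $\kappa(R)$ is at most the largest number of optimal clusters that meet a ball $B(x,Rr^*)$, and $1\le\kappa(R)\le k$.

The algorithm reads the whole input only through the following operation, which we call a \emph{scan}.

\begin{lemma}\label{lem:scan}
Suppose we are given at most $n^{\eps/2}$ lists of points, with at most $kn^{\eps/2}$ entries in total. In $O(1)$ rounds and total memory $O(n+n^{1+\eps}k/m)$, we can bring every pair of a point $x\in S$ and a list entry $y$ together on a designated machine. We can also make available, for every $x$ and every list, the minimum over that list of a given function of $(x,y)$.
\end{lemma}
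\begin{proof}
If $kn^{\eps/2}\le m$, copy all lists to the $O(n/m)$ machines holding $S$. They compute the minima when needed and do not store them.

Otherwise, cut $S$ and each list into blocks of at most $m$ points. Give one machine to each pair of a block of $S$ and a block of a list, and aggregate the partial minima. This uses memory $O(n(n^{\eps/2}+kn^{\eps/2}/m))$, which is $O(n^{1+\eps}k/m)$ because $m<kn^{\eps/2}$.
\end{proof}

In \Cref{lem:scale}, we estimate $r^*$ without any assumption on the spread of the distances. The sampling loop follows~\cite{eim}.

\begin{lemma}\label{lem:scale}
With $O(1)$ scans and $O(1)$ further rounds, we can compute a number $A$ such that $r^*/n\le A\le2r^*$ with probability $1-O(n^{-2})$.
\end{lemma}
\begin{proof}
Let $s=\lceil3zk\ln n\rceil$, $U=S$ and $Y=\emptyset$. While $|U|>s$, draw $s$ independent uniform points of $U$, add them to $Y$, and keep in $U$ only the $\lfloor|U|/z\rfloor$ points farthest from this sample. After at most $h$ repetitions the loop ends, and we add $U$ to $Y$. Then $|Y|\le(h+1)s$.

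An optimal cluster with more than $|U|/(zk)$ points in $U$ is missed by the sample with probability at most $n^{-3}$. If no such cluster is missed, at most $|U|/z$ points of $U$ are farther than $2r^*$ from the sample, and all of them are kept. So, with probability $1-O(n^{-2})$, every point of $S$ is within $2r^*$ of $Y$.

Order $S$ with the points of $Y$ first. By a scan, compute the distance $f(x)$ from each $x$ to the nearest earlier point of $Y$; the first point has $f=\infty$. Let $A$ be the $(k+1)$-st largest value of $f$. If $A>2r^*$, the $k+1$ points with the largest values all belong to $Y$ and are pairwise more than $2r^*$ apart, which is impossible. Conversely, every point other than the $k$ with the largest values is within $A$ of an earlier point. Following such steps reaches one of those $k$ points in fewer than $n$ steps, so $r^*\le nA$.
\end{proof}

We try all guesses $\sigma=2^iA$ for $0\le i\le\lceil\log_2(2n)\rceil$. We call a guess \emph{correct} if $2r^*\le\sigma<4r^*$. When the bounds of \Cref{lem:scale} hold, one guess is correct.

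\Cref{alg:test} tests a radius $\rho\le\sigma$. We call each sample $P$ a \emph{batch}, and a point with $d(x,C)>\rho$ a \emph{survivor}. The subroutine in line~\ref{line:mis} is described below. It either returns an MIS of $H(\rho,P)$ or reports failure.

\begin{algorithm}[h]
\caption{$\Test(\rho,\sigma)$}\label{alg:test}
\begin{algorithmic}[1]
\Require{Radii $0\le\rho\le\sigma$}
\Ensure{At most $k$ centers of cost at most $\rho$, or failure}
\State{$C\gets\emptyset$}
\For{phases $j=0,1,\ldots,h$}
\State{Put each survivor in $P$ independently with probability $p_j=\min\{1,z^j/n\}$.}
\State{\textbf{if} $|P|>b(k)$ \textbf{then fail}}
\State{Compute an MIS $I$ of $H(\rho,P)$, and \textbf{fail} if the subroutine fails.}\label{line:mis}
\State{$C\gets C\cup I$}
\State{\textbf{if} $|C|>k$ \textbf{then fail}}
\EndFor
\State{\textbf{return} $C$}
\end{algorithmic}
\end{algorithm}

The set $C$ is always independent in $H(\rho,S)$, and no point of a batch survives its phase. Since $p_h=1$, any returned set has cost at most $\rho$. \Cref{lem:thin} shows that a batch is small wherever there is room for only few centers.

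\begin{lemma}\label{lem:thin}
Fix $\rho$, a set $W\subseteq S$ and an integer $g\ge1$. Suppose that every independent set of $H(\rho,S)$ has at most $g$ points within distance $\rho$ of $W$. Then, with probability $1-O(n^{-6})$, every batch formed by \Cref{alg:test} has at most $b(g)$ points in $W$.
\end{lemma}
\begin{proof}
Let $a=(g+6)\ln(n+1)$. Condition on the history before phase $j$, and let $U$ be the set of survivors in $W$. For each $J\subseteq S$ with $|J|\le g$, let
\[
U_J=\{x\in U: d(x,J)>\rho\}.
\]
There are at most $(n+1)^g$ such sets $J$. If $|U_J|>a/p_j$, the batch misses $U_J$ with probability at most $e^{-a}$. So, except with probability $(n+1)^{-6}$, the batch meets every $U_J$ of size more than $a/p_j$.

If the phase is completed, let $J$ consist of the new centers within distance $\rho$ of $W$. Then $|J|\le g$, and $U_J$ is exactly the set of points of $W$ that survive the phase. It contains no point of the batch, so $|U_J|\le a/p_j$.

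Since $p_{j+1}\le zp_j$, the next batch has at most $za$ points in $W$ in expectation. The same is true of the first batch, whose expected size is $1$. By a Chernoff bound, the number exceeds $2za=b(g)$ with probability at most $e^{-za/3}\le n^{-6}$. A union bound over the $h+1$ phases finishes the proof.
\end{proof}

We compute the MIS of a batch by giving each of its points a neighborhood that fits on one machine.

\begin{definition}[Home]
A \emph{$q$-home} of $x\in P$ is a set of at most $m/T$ points of $P$, stored on one machine, that contains every vertex within $2q$ hops of $x$ in $H(\rho,P)$. Several points may share a home.
\end{definition}

\begin{lemma}\label{lem:luby}
If every point of $P$ has a $q$-home, then in $O(1+T/q)$ rounds we can find an MIS of $H(\rho,P)$ or report failure. The failure probability is at most $n^{-4}$, and the memory is $O(T)$ times the total size of the homes.
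\end{lemma}
\begin{proof}
Each point draws its $T$ priorities and copies them to all homes that contain it. Each home simulates $q$ iterations of Luby's algorithm on the subgraph it induces. By the locality of that algorithm, the home of $x$ obtains the true state of $x$. We copy this state to all homes containing $x$, and repeat until $T$ iterations are done. We report failure if a point is still undecided.
\end{proof}

The next lemma builds wide homes in a constant number of rounds. It uses the partition of~\cite{mpx}, which is also the basis of~\cite{bhore}.

\begin{lemma}\label{lem:shift}
Let $\rho\le\sigma$, $q\ge1$ and $D=24q\sigma/\gamma$. In $O(1)$ rounds and memory $O(|P|(n/m)z\log n)$, we can give every point of $P$ a $q$-home or report failure. The homes have total size $O(|P|z\log n)$ and do not depend on $\rho$. If $|P\cap B(y,D)|\le m/T$ for all $y\in S$, the failure probability is at most $2n^{-4}$.
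\end{lemma}
\begin{proof}
Let $t=2q\sigma$ and $\beta=\gamma\ln n/(2t)$. Each $y\in P$ draws an exponential variable $\delta_y$ of rate $\beta$. Each $x\in P$ joins the part of the point $y\in P$ that minimizes $d(x,y)-\delta_y$. Call $x$ \emph{safe} if all other values exceed this minimum by more than $2t$. Moving from $x$ to a point within distance $t$ changes each value by at most $t$. So the part of a safe point $x$ contains $P\cap B(x,t)$, and hence all vertices within $2q$ hops of $x$.

We build $N=\lceil5z\ln n\rceil$ independent partitions. The home of $x$ is its part in the first partition in which it is safe. We report failure if some point is never safe or some part has more than $m/T$ points. To build one partition, we cut $P$ into blocks of at most $m$ points, compare all pairs of blocks, and keep the two smallest values for each $x$. This takes memory $O(|P|\lceil|P|/m\rceil)=O(|P|n/m)$.

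Fix $x$, $y$ and all shifts except $\delta_y$. There is a threshold $u$ such that $x$ joins $y$ when $\delta_y>u$, and joins it safely when $\delta_y>u+2t$. For every $u$,
\[
\Pr[\delta_y>u+2t]\ge e^{-2t\beta}\Pr[\delta_y>u].
\]
Summing over $y$ shows that $x$ is safe with probability at least $e^{-2t\beta}\ge1/z$. So the probability that some point is never safe is at most $n(1-1/z)^N\le n^{-4}$.

If $x$ joins $y$, then $d(x,y)-\delta_y\le-\delta_x\le0$, so the part of $y$ lies in $B(y,\delta_y)$. A shift exceeds $D$ with probability $e^{-\beta D}=n^{-6}$, and there are at most $n^2$ shifts. Thus, except with probability $n^{-4}$, every part lies in a ball of radius $D$.
\end{proof}

We can now complete line~\ref{line:mis} of the test, in two ways.

\begin{lemma}\label{lem:test}
Suppose we are given
\begin{enumerate}
\item[(a)] a number $R\ge2000/\eps$ with $n^\eps\kappa(R)\le m$, or
\item[(b)] an integer $\lambda\ge\max\{2,\kappa(12)\}$.
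\end{enumerate}
Then line~\ref{line:mis} can be implemented in $O(1+\log n/R)$ rounds in case (a), and in $O(\log\lambda+\log\log n)$ rounds in case (b), with memory $O(kz^5(n/m)\polylog n)$. These bounds hold for all $\rho\le\sigma$. If $\sigma$ is correct and $2r^*\le\rho\le\sigma$, then $\Test(\rho,\sigma)$ succeeds with probability $1-O(n^{-4})$.
\end{lemma}
\begin{proof}
Line~\ref{line:mis} is only reached with $|P|\le b(k)=O(kz\log n)$. In the probability estimates, we assume that $\sigma$ is correct and $2r^*\le\rho\le\sigma$. Then $|C|$ never exceeds $k$. By \Cref{lem:thin} with $W=S$ and $g=k$, a batch exceeds $b(k)$ with probability $O(n^{-6})$. It remains to treat the subroutine.

Case (a): Let $q=\lfloor\gamma R/200\rfloor\ge1$, and apply \Cref{lem:shift,lem:luby}. This takes $O(1+\log n/R)$ rounds and stays within the memory bound. The points within distance $\rho$ of a ball $B(y,D)$ form a set of diameter at most
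\[
2(D+\sigma)\le50q\sigma/\gamma<200qr^*/\gamma\le Rr^*.
\]
So \Cref{lem:thin} applies to each of these $n$ balls with $g=\kappa(R)$. With probability $1-O(n^{-5})$, every batch has at most
\[
b(\kappa(R))=O(\kappa(R)z\log n)\le m/T
\]
points in each of them. Each call of the subroutine then fails with probability at most $3n^{-4}$.

Case (b): If $\lambda^3>z$, we run the $T$ iterations of Luby's algorithm one by one, comparing all pairs of blocks of $P$ in each. This takes $O(\log n)=O(\log\lambda)$ rounds and memory $O(|P|n/m)$, and fails with probability at most $n^{-4}$.

Otherwise, let $q$ be the largest power of two with $\lambda^{2q+1}\le z$. Then $q=\Theta(\log n/\log\lambda)$. Let $\nu=\lceil8z^2\ln(n+1)\rceil$. The home of $x$ is the list of vertices within $2q$ hops of $x$, and we report failure as soon as any list has more than $\nu$ points. To build the lists, first count the neighbors of each point by comparing all pairs of blocks. Then list the neighbors in the same way, using blocks of $\lfloor m/\nu\rfloor$ points so that each machine outputs $O(m)$ edges. Finally, double the number of hops $\log_2(2q)$ times, each time replacing the list of $x$ by the union of the lists of its members. Since $\nu^2\le m$ and $\nu T\le m$, each list can be processed on one machine. Together with \Cref{lem:luby}, this takes memory $O(|P|\nu^2n/m)$ and $O(\log(2q)+T/q)=O(\log\log n+\log\lambda)$ rounds.

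We show that the lists are short. The points within distance $\rho$ of $B(y,2r^*)$ lie in $B(y,6r^*)$, which has diameter at most $12r^*$. This has two consequences. First, by \Cref{lem:thin}, with probability $1-O(n^{-5})$ every batch has at most $b(\lambda)$ points in every ball of radius $2r^*$. Second, an MIS of $H(2r^*,B(y,6r^*))$ has at most $\lambda$ points, so $B(y,6r^*)$ is covered by $\lambda$ balls of radius $2r^*$. By induction on $i$, the vertices within $i$ hops of $x$ are covered by $\lambda^i$ such balls. Every list therefore has at most
\[
\lambda^{2q}b(\lambda)\le8z\lambda^{2q+1}\ln(n+1)\le\nu
\]
points, and the subroutine fails only if Luby's algorithm does.
\end{proof}

Trying a geometric sequence of radii would only give the ratio $2+\eps$, and we cannot afford to list all pairwise distances. However, in both cases the test uses $\rho$ only in comparisons $d(x,y)\le\rho$, where $x$ belongs to the current batch or an earlier one. \Cref{alg:main} runs a \emph{master} copy of the test and settles these comparisons one phase at a time, using other copies as oracles~\cite{megiddo}. All copies use independent random bits.

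\begin{algorithm}[h]
\caption{A $2$-Approximation by Parametric Search}\label{alg:main}
\begin{algorithmic}[1]
\Require{$S$, $k$, and $R$ or $\lambda$ as in \Cref{lem:test}}
\Ensure{At most $k$ centers}
\State{Compute $A$ by \Cref{lem:scale}.}
\For{each guess $\sigma$ \textbf{in parallel}}
\State{$\lo\gets0$, $\hi\gets\sigma$. Run $\Test(\sigma,\sigma)$ and record its output, if any.}
\State{Start a master copy of the test, whose radius is always the current $\lo$.}
\For{each batch $P$ of the master, just before line~\ref{line:mis} of \Cref{alg:test}}
\For{$2h$ steps}
\State{$E\gets\{(x,y)\in P\times S:\lo<d(x,y)<\hi\}$. Skip the step if $E=\emptyset$.}
\State{Draw $\lceil6z\ln n\rceil$ independent uniform pairs from $E$.}
\State{Run $\Test(d(x,y),\sigma)$ for all drawn pairs \textbf{in parallel}.}
\State{Set $\hi$ to the least successful radius, if any, and record its output.}
\State{Set $\lo$ to the largest of these tested radii below $\hi$, if any.}
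\EndFor
\EndFor
\State{Record the output of the master, if any.}
\EndFor
\State{\textbf{return} the recorded set of least cost}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:narrow}
For a given batch of the master, with probability $1-O(n^{-4})$, no distance of a pair in $P\times S$ lies in $(\lo,\hi)$ after the $2h$ steps.
\end{lemma}
\begin{proof}
Consider one step, and sort $E$ by distance. A given run of $\lceil|E|/z\rceil$ consecutive pairs contains no drawn pair with probability at most $n^{-6}$, and there are at most $n^2$ runs. No tested radius lies strictly inside the new interval, so the pairs that remain are consecutive and none was drawn. Except with probability $n^{-4}$, fewer than $|E|/z$ of them remain. Since $z^{2h}\ge n^2$, none remain after $2h$ steps.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$ and let $n^\eps\le m\le n$. For $n$ points in any metric and any $1\le k<n$, \Cref{alg:main} returns at most $k$ centers of cost at most $2r^*$ with probability at least $1-1/n$. It uses local memory $O(m)$, total memory $O(n+n^{1+\eps}k/m)$, and
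\begin{enumerate}
\item[(a)] $O(1+\log n/R)$ rounds, given any $R\ge2000/\eps$ with $n^\eps\kappa(R)\le m$;
\item[(b)] $O(\log\lambda+\log\log n)$ rounds, given any integer $\lambda\ge\max\{2,\kappa(12)\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every recorded set has at most $k$ points, so it is enough to show that one of them has cost at most $2r^*$. Fix the correct guess $\sigma$. It runs $O(z\log n)$ tests. By \Cref{lem:scale,lem:test,lem:narrow}, with probability $1-O(n^{-2})$ this guess exists and the following hold:
\begin{itemize}
\item every oracle test with a radius in $[2r^*,\sigma]$ succeeds;
\item the conclusion of \Cref{lem:narrow} holds for every batch of the master;
\item $\Test(2r^*,\sigma)$ would succeed if it were run with the random bits of the master.
\end{itemize}
The value $\lo$ is either $0$ or the radius of a failed test, so $\lo<2r^*$ at all times. A set of cost at most $\hi$ has always been recorded. If $\hi\le2r^*$ when the master stops, we are done.

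Otherwise $\lo<2r^*<\hi$ throughout the run. The interval only shrinks, so each distance that the master compares with its radius lies outside $(\lo,\hi)$ at the time of the comparison. Such a distance is at most $\lo$ exactly when it is at most $2r^*$. The master therefore makes the same decisions as $\Test(2r^*,\sigma)$, and it returns a set of cost at most $2r^*$.

For each guess, $O(h^2)$ groups of tests run one after another, and each test has $h+1$ phases. The round bounds follow from \Cref{lem:test}.

At most $O(z\log^2n)$ tests run at the same time, over all guesses. Their sets of centers and their batches have $O(kz^2\log^3n)\le kn^{\eps/2}$ points in total, so one scan identifies the survivors of all of them. While sampling, a machine keeps at most $b(k)$ points for each test and reports failure of that test if it selects more. These points fit in its memory in the first case of \Cref{lem:scan}. In the second case, each test has its own copy of $S$.

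The set $E$ is never stored. In a scan, each machine counts its pairs in $E$. Random indices are then drawn and located by prefix sums, and the responsible machines recompute the chosen pairs. One last scan evaluates the $O(\log n)$ recorded sets. The MIS subroutines together use memory $O(kz^6(n/m)\polylog n)=O(n^{1+\eps}k/m)$.
\end{proof}

\begin{corollary}\label{cor}
Fix constants $\alpha>0$ and $\Delta\ge2$. A $2$-approximation can be computed in $O(1)$ rounds, with probability at least $1-1/n$, in each of these cases:
\begin{enumerate}
\item $m\ge n^\eps\kappa(\alpha\log n)$;
\item $m\ge kn^\eps$, in which case the total memory is $O(n)$;
\item $m\ge n^{3\eps}$, $k$ is arbitrary, and $\kappa(R)\le n^\eps\Delta^R$ for all $R$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply \Cref{thm:main}(a) with $R=\alpha\log n$ in the first two cases, using $\kappa(R)\le k$ in the second. In the third case take $R=\eps\log_\Delta n$.
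\end{proof}

The second case with $\eps=1/2$ covers the range of~\cite{ag}. The third case allows exponential growth. For instance, suppose the optimal centers are the vertices of a graph of maximum degree $\Delta$, and centers that are $i$ hops apart are at distance at least $ir^*$. Then $\kappa(R)\le\Delta^{R+3}$, whatever the clusters contain. In a normed space of dimension $\ell$, comparing volumes gives $\kappa(R)\le(R+1)^\ell$, so the first case applies with $m=n^{2\eps}$ up to dimension $\Theta(\log n/\log\log n)$. For Euclidean inputs, this gives the ratio $2$ instead of the $2+\eps$ of~\cite{cggj}, but our total memory is larger when $k$ is large.

\section{A Lower Bound for Deterministic Algorithms}\label{sec:det}
In one MPC round, the pairs of points that share a machine are determined by the earlier rounds. So it is enough to consider algorithms that query distances in rounds. We use an adversary that fixes the metric as the queries arrive, as Bateni et al.~\cite{bateni23} do for dynamic algorithms.

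\begin{theorem}\label{thm:det}
Let $2\le k\le n/8$ and $g=\lceil\log_kn\rceil$. Suppose a deterministic algorithm queries at most $n^2/(32k)$ distances in $\tau$ rounds, where the queries of a round depend only on the answers of earlier rounds, and then outputs at most $k$ centers. If $(\tau+1)g+1\le k$, there is a metric with $r^*=1$ on which the output has cost at least $3$.
\end{theorem}
\begin{proof}
Let $\theta=n/(4k)$. All points start \emph{free}. When the queries of a round are announced, let $Q$ be the set of free points that now occur in more than $\theta$ queries in total. Before answering, we \emph{close} $Q$ as follows.

Choose at most $g$ free points outside $Q$, called \emph{hubs}, so that each $x\in Q$ has a hub that was not queried with it in an earlier round. Set the distance from each $x\in Q$ to one such hub to $1$. The set $Q$ and its hubs form a group, and they are no longer free. Set all remaining unfixed distances inside the group to $2$, and all unfixed distances from the group to free points to $3$. Then answer each query between two free points with $2$. All other queried distances are already fixed.

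Over all rounds, at most $2(n^2/(32k))/\theta=n/4$ points enter a set $Q$, and there are fewer than $k\le n/8$ hubs. So more than $n/2$ free points are always available. Each $x\in Q$ was queried with at most $\theta$ of them earlier. Hence $g$ independent uniform choices fail for $x$ with probability at most $(2k)^{-g}<1/n$, and suitable hubs exist.

A point has a fixed distance at most $2$ to a currently free point only if the pair was queried while both were free. Each point has at most $\theta$ such partners. Let $C$ be the output. Since $k+k\theta<n/2$, some free point $w\notin C$ has no fixed distance at most $2$ to $C$. Remove $w$ from the free points and set all its unfixed distances to $3$, so that $d(w,C)=3$. At least $n/2$ free points remain. Choose at most $g$ hubs among them by the same argument, and close the others as a last group.

All distances lie in $\{1,2,3\}$, so the triangle inequality can fail only on a path of two unit distances. The pairs at distance $1$ form disjoint stars around the hubs. Two leaves of a star belong to one group and are at distance $2$. So $d$ is a metric. The hubs and $w$ are at most $(\tau+1)g+1\le k$ points, and they have cost $1$.
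\end{proof}

With total memory $O(n)$, one MPC round evaluates $O(nm)$ distances. Take $k=n^{0.1}$ and $m=n^{0.7}$, for which $k^2L\le m$. By \Cref{thm:det}, every deterministic algorithm with ratio below $3$ needs $\Omega(k)$ rounds. The algorithm of~\cite{ag} is deterministic, takes $O(1)$ rounds, and only evaluates distances between points on the same machine. It therefore cannot have ratio $2$ on all metrics.

\section{Conclusion and Open Problems}
We showed that a constant-round $2$-approximation for metric $k$-center does not need a machine that can hold the solution. Up to a factor $n^\eps$, it is enough to hold the clusters within $\alpha\log n$ optimal radii of one point, because sampling thins out all such neighborhoods at the same time.

We leave two questions open. Can the radius $\alpha\log n$ be reduced to $O(\sqrt{\log n})$ while keeping a constant number of rounds? Can the term $\log\lambda$ in \Cref{thm:main}(b) be reduced to $\tilde O(\sqrt{\log\lambda})$, matching the dependence on the maximum degree in~\cite{gu}?

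\end{document}
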